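# SOPIT: Sparse Subspace Tracking in Linear Memory at the Sample Size of Covariance Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study one-pass estimation of a fixed $r$-dimensional subspace of $\mathbb R^n$ whose basis vectors have at most $s\le\sqrt n$ nonzero entries each, with $rs\le n/20$, in white Gaussian noise. The convergence theorem of OPIT asks for a warm start and a number of samples proportional to $n$. We propose SOPIT (**Screened Online Power Iteration via Thresholding**), which needs no warm start and uses $O(nr)$ memory. It takes $r$, $s$ and a lower bound on the signal-to-noise ratio (SNR) as inputs. For fixed rank, SNR and confidence, and $s\le\sqrt{n/\log n}$, its start-up takes $O(s^2\log(n/s^2)+\log n\log\log n)=o(n)$ samples. The first term is the sample size of batch covariance thresholding, which forms an $n\times n$ matrix. After the start-up, an explicit error bound holds at all times simultaneously. It does not depend on the condition number of the basis, and it covers all persistently exciting sources that are independent of the noise. For Gaussian sources, $s\to\infty$, $r=o(\log n)$ and a suitable range of small target errors, no batch estimator improves its leading constant.

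**Index Terms**—Sparse subspace tracking, data streams, high dimensions, screening, power iteration, thresholding.

## I. INTRODUCTION

A subspace tracker reads each sample once and stores little more than a basis. When the dimension $n$ exceeds the number of samples, it must exploit structure such as sparsity. The OPIT algorithm of Le, Abed-Meraim, Trung and Hafiane [1] does so by thresholding an online power iteration.

The main theorem of [1] concerns a fixed, well-conditioned basis with $s\le\sqrt{n/\log n}$ nonzero entries per column, Gaussian sources, and an SNR $\lambda\ge1$. From an initial subspace at sine distance $O(r^{-1/2})$, it states that error $\epsilon$ is reached with probability $1-\delta$ after order

$$
\frac{\log(2/\delta)}{\epsilon^2}\Big(r+\frac n\lambda\Big) \tag{1}
$$

samples. This bound gains nothing from sparsity. Batch methods need far fewer samples, but the best efficient ones work with the full covariance matrix.

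**Contributions:** We show that one pass and linear memory suffice to reach the sample size of covariance thresholding. Assume $s\le\sqrt n$, $rs\le n/20$, white Gaussian noise and persistently exciting sources. Up to terms in $\log(r\log n/\delta)$, Theorem 1 gives a start-up time of order

$$
\frac{s^2\log(n\log n/s^2)+rs\log n}{\lambda^2}+r\log n ,
$$

after which the squared error at time $t$ is of order

$$
\frac{1+\lambda}{\lambda^2}\cdot\frac{s\log(n/s)+rs}{t},
$$

up to a further term in $\log\log t$. The theorem needs no warm start, no bound on the condition number, no distribution for the sources and no knowledge of the noise level. It holds at every SNR. For fixed $r,\lambda,\delta,\epsilon$, it gives $o(n)$ samples over the whole sparsity range of [1].

The guarantee is for a new algorithm, which needs a lower bound on the SNR. As in the theorem of [1], the subspace is fixed.

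**Paper Organization:** Section II reviews earlier work and Section III states the problem. Section IV describes SOPIT, and Section V proves its guarantee. Section VI compares its leading constant with that of batch estimators, and Section VII concludes. Table I lists the notation.

**TABLE I: Notational conventions**

| Symbol | Meaning |
|---|---|
| $X_i$, $X_{\mathcal J}$ | row $i$ of $X$; the rows indexed by $\mathcal J$ |
| $\Vert X\Vert$, $\Vert X\Vert_F$ | spectral and Frobenius norms |
| $\sigma_{\min}(X)$ | smallest of the $\min(a,a')$ singular values of an $a\times a'$ matrix |
| $\operatorname{orth}(X)$ | orthonormal matrix of the size of $X$ whose span contains that of $X$ |
| $\theta(X,Y)$ | largest principal angle between the column spans |
| $\phi(x)$ | $x/\sqrt{1+x^2}$ |
| $c$, $C$ | positive absolute constants that may change between occurrences |

## II. RELATED WORKS

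In this section the rank, SNR and accuracy are fixed.

Among streaming methods, the sparse guarantees of Yang and Xu [2] and of Wang and Lu [3] require an informative starting point. Kumar and Sarkar [4] remove this requirement for one component and allow general covariances. In the present model, their effective-rank assumption asks for order $n\log n$ samples. Diagonal thresholding [5], [6] selects coordinates in linear memory and uses order $s^2\log n$ samples. This is of order $n$ at the upper end of the sparsity range of [1].

Among batch methods, covariance thresholding [7], [8] needs order $s_0^2\log(n/s_0^2)$ samples when $s_0^2\le n/e$. Here $s_0$ is the size of the union of the supports, which may be $rs$. For one component, [9] and [10] extend this to higher SNR, and [10] lowers the constant at the price of a higher polynomial running time. Recent work [11], [12] treats general covariances with about $s^2\log n$ samples. We know of no earlier one-pass algorithm with linear memory that attains the order $s^2\log(n/s^2)$.

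Several ingredients of SOPIT come from earlier work:

- Screening by row energies and the median noise estimate are from [5].
- Jin, Ke and Wang [13] analyze, for clustering, a screening step that keeps many irrelevant features before PCA.
- Block power iteration on streams is studied in [14], [15].
- Refining a pilot estimate by thresholding appears in [16]–[18], and our last stage is closest to the regression step of Cai, Ma and Wu [18].

The new points are the balance between screening and power iteration that removes the logarithmic loss, and an analysis that is free of the condition number and of the source distribution.

## III. PROBLEM FORMULATION

At time $t$ we observe

$$
x_t=Aw_t+\mathbf n_t\in\mathbb R^n, \tag{2}
$$

where $A\in\mathbb R^{n\times r}$ has rank $r$, $w_t\in\mathbb R^r$ is the source vector, and $\mathbf n_t$ is noise. Each column of $A$ has at most $s$ nonzero entries, and the supports may overlap in any way.

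**Tracking Problem:** Reading the stream once and storing $O(nr)$ real numbers, maintain an orthonormal $U_t\in\mathbb R^{n\times r}$ for which $d_t=\sin\theta(A,U_t)$ is small.

## IV. PROPOSED METHOD

### A. SOPIT Algorithm

The inputs are $r$, $s$, an SNR lower bound $\lambda>0$, a failure probability $\delta\in[1/n,1/2]$ and a slack $\eta\in(0,1/4]$. With $C_0$ a sufficiently large absolute constant, set

$$
\begin{gathered}
\ell=\log\frac{100\,r\log n}{\delta},\qquad p=\lceil 8r+16\ell\rceil,\qquad m=\Big\lceil\frac{s^2}{\log n}\Big\rceil+2rs+p,\\
L=\log\frac{8n}{m},\qquad D=C_0\eta^{-4},\qquad \nu=\lceil\log_2n\rceil,\qquad \tau=\sqrt{2\log(n/s)}+2\sqrt r,\\
B_0=\Big\lceil D\Big(p+L+\frac{s^2L+s\ell}{\lambda^2}\Big)\Big\rceil,\qquad B=\Big\lceil D\Big(p+\frac m{\lambda^2}\Big)\Big\rceil,\\
T_0=B_0+(\nu+2)B,\qquad t_j=\lceil(1+\eta)^jT_0/\eta\rceil\quad(j\ge0).
\end{gathered}
$$

A *block* is an interval of time. For a block of $b$ samples with data matrix $X$, let $\hat\sigma^2$ be the median of $\Vert X_i\Vert^2/b$ over all $n$ rows. Given a matrix $U$, we accumulate over the block

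$$
z_t=U^\top x_t,\qquad S=\sum_t x_tz_t^\top,\qquad \Psi=\sum_t z_tz_t^\top .
$$

**Algorithm 1: SOPIT**

1. **Screening.** Read a block of $B_0$ samples. Let $\mathcal J$ index the $m$ rows of largest energy $\Vert X_i\Vert^2$.
2. **Pilot.** Restrict the samples to $\mathcal J$, except when computing $\hat\sigma^2$. Read $\nu+2$ consecutive blocks of $B$ samples.
   - On the first, draw independent $\omega_t\sim\mathcal N(0,I_p)$ and set $U\leftarrow\operatorname{orth}(\sum_t x_t\omega_t^\top)$.
   - On each of the next $\nu$, set $U\leftarrow\operatorname{orth}(S-B\hat\sigma^2U)$.
   - On the last, set $U\leftarrow UP$, where $P$ holds the $r$ leading eigenvectors of $\Psi$. Pad $U$ with zero rows to size $n\times r$.
3. **Tracking.** Keep $U$ fixed. At time $t_j$, use the block $(T_0,t_j]$, of length $b$, to form
$$
Y=(S-b\hat\sigma^2U)\Psi^{-1/2},\qquad \hat Y_i=\Big(1-\frac{(1+\eta)\hat\sigma\tau}{\Vert Y_i\Vert}\Big)_+Y_i . \tag{3}
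$$
Output $U_t=\operatorname{orth}(\hat Y)$ for $t_j\le t<t_{j+1}$.

**Complexity:** Suppose $s^2\le n$ and $rs\le n/20$. Since $\ell=O(\log n)$, we have $mp=O(nr)$, and $m\le n$ for large $n$. All stored quantities are running sums, so the memory is $O(nr)$. A factorization costs $O(nrp)$ operations and occurs at most once in $p$ samples. The amortized time is therefore $O(nr)$ per sample.

### B. Discussions

Reducing $n$ coordinates to $m$ by screening costs about $s^2\log(n/m)/\lambda^2$ samples. Power iteration on the survivors costs about $m\log n/\lambda^2$. Diagonal thresholding takes $m$ of order $s$, while ordinary streaming PCA takes $m=n$. Our choice $m\approx s^2/\log n$ makes the second cost smaller than the first.

At high SNR, the pilot need not be close to the true subspace. It only has to make the projected signal stronger than the noise. This is why the pilot stage costs $m/\lambda^2$ samples per block rather than $m/\lambda$.

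## V. CONVERGENCE ANALYSIS

We use two assumptions.

**(A1)** Each column of $A$ has at most $s$ nonzero entries, with $s^2\le n$ and $rs\le n/20$.

**(A2)** The noise vectors are independent $\mathcal N(0,\sigma_n^2I_n)$, with $\sigma_n>0$ unknown. The sources are deterministic, and every block $I$ used by Algorithm 1 satisfies

$$
\sum_{t\in I}w_tw_t^\top\succeq\sigma_w^2|I|\,I_r,\qquad\text{where}\qquad \frac{\sigma_w^2\,\sigma_{\min}(A)^2}{\sigma_n^2}\ge\lambda .
$$

Random sources that are independent of the noise and of the $\omega_t$ are covered by conditioning. No upper bound on their power is needed.

The output does not change when the data are rescaled. In the lemmas and proofs we therefore take $\sigma_n=\sigma_w=1$ and $A^\top A\succeq\lambda I_r$. We assume (A1), (A2) and that $n$ exceeds an absolute constant. Let $\mathcal S_j$ be the support of column $j$ of $A$.

The first lemma is a form of the Schur test. It keeps the rank out of the leading terms.

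**Lemma 1.** *If column $j$ of $F\in\mathbb R^{n\times r}$ is supported in $\mathcal S_j$ for each $j$, then $\Vert F\Vert^2\le\max_j\sum_{i\in\mathcal S_j}\Vert F_i\Vert^2$.*

*Proof.* By Cauchy–Schwarz, $(Fa)_i^2\le\Vert F_i\Vert^2\sum_{j:\,i\in\mathcal S_j}a_j^2$. Sum over $i$. ∎

The second lemma describes one block. It serves both the pilot and the tracking stage.

**Lemma 2.** *Restrict the data to a fixed set of rows, and let $A'$ be the corresponding submatrix of $A$. Let $U$ be a fixed matrix with $p'\ge r$ orthonormal columns, and put $k=\sigma_{\min}(U^\top A')$. Let $u\ge1$ and $\rho=2\sqrt{p'}+\sqrt{2u}$, and consider a block of length $b\ge4\rho^2$. On an enlarged probability space,*

$$
(S-b\hat\sigma^2U)\Psi^{-1/2}=A'M+G+UR, \tag{4}
$$

*where $G$ has independent $\mathcal N(0,1)$ entries. With probability at least $1-12e^{-u}$,*

$$
|\hat\sigma^2-1|\le\frac{3\rho}{\sqrt b},\qquad \Vert R\Vert\le14\rho,\qquad \sigma_{\min}(M)\ge\sqrt b\,\phi\Big(\frac{(k\sqrt b-\rho)_+}{\sqrt b+\rho}\Big).
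$$

*Proof.* See Appendix A. ∎

The next three lemmas treat the three stages.

**Lemma 3.** *With probability at least $1-(2r+1)e^{-\ell}$, screening gives $A_{\mathcal J}^\top A_{\mathcal J}\succeq(1-\eta)\lambda I_r$.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *Given the conclusion of Lemma 3, with probability at least $1-(14\nu+8)e^{-\ell}$ the pilot satisfies*

$$
\phi\big(\sigma_{\min}(U^\top A)\big)\ge(1-\eta)^3\phi(\sqrt\lambda).
$$

*Proof.* See Appendix C. ∎

**Lemma 5.** *Fix an orthonormal $U\in\mathbb R^{n\times r}$ and put $k=\sigma_{\min}(U^\top A)$. Suppose that $u\ge1$ and $2\sqrt r+\sqrt{2u}\le(\eta/6)\sqrt b\min(1,k)$. With probability at least $1-(r+14)e^{-u}$, the update (3) on a block of length $b$ satisfies*

$$
\sin\theta\big(A,\operatorname{orth}(\hat Y)\big)\le\frac{1+C\eta}{\sqrt{\lambda b}\,\phi(k)}\Big(\sqrt{2s\log(n/s)}+C\sqrt{r(s+u)}\Big).
$$

*Proof.* See Appendix D. ∎

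We can now state the main result.

**Theorem 1.** *Assume (A1) and (A2). Let $n$ exceed an absolute constant, and let $\delta\in[1/n,1/2]$ and $\eta\in(0,1/4]$. The first output time of SOPIT satisfies $t_0\le C\eta^{-5}T_*$, where*

$$
T_*=\frac{s^2\log(n\log n/s^2)+(rs+\ell)\log n}{\lambda^2}+(r+\ell)\log n . \tag{5}
$$

*With probability at least $1-\delta$, simultaneously for all $t\ge t_0$,*

$$
d_t\le(1+C\eta)\sqrt{\frac{1+\lambda}{\lambda^2t}}\Big(\sqrt{2s\log(n/s)}+C\sqrt{r(s+\ell_t)}\Big), \tag{6}
$$

*where $\ell_t=\log\big(r\log(nt)/(\eta\delta)\big)$.*

*Proof.* We have $L\le\log(8n\log n/s^2)$ and $\ell\le C\log n$. Substituting into $B_0$ and $(\nu+2)B$ gives $T_0\le CDT_*$, which proves the bound on $t_0$.

Condition on a start-up for which Lemmas 3 and 4 hold. The pilot $U$ is then fixed and independent of the later noise. With $k=\sigma_{\min}(U^\top A)$, Lemma 4 gives

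$$
\min(1,k)^2\ge\phi(k)^2\ge c\min(1,\lambda).
$$

Since $m\ge p$, we also have $\min(1,\lambda)B\ge Dp$.

For output $j$, put $b_j=t_j-T_0$, $u_j=\ell+2\log(j+1)$ and $\rho_j=2\sqrt r+\sqrt{2u_j}$. Then

$$
b_j\ge(1-\eta)t_j,\qquad b_j\ge(1+\eta)^jT_0\ge\eta(j+1)B,\qquad \rho_j^2\le(j+1)p . \tag{7}
$$

Consequently

$$
\frac{\rho_j^2}{b_j\min(1,k)^2}\le\frac{C}{\eta D}\le\frac{\eta^2}{36},
$$

so Lemma 5 applies with $u=u_j$.

For $t_j\le t<t_{j+1}$ we have $t\le(1+\eta)t_j$. Also $j\le2\eta^{-1}\log t$, and hence $u_j\le C\ell_t$. Inserting these bounds and Lemma 4 into Lemma 5 gives (6), because $\phi(\sqrt\lambda)^2=\lambda/(1+\lambda)$.

The total failure probability is at most

$$
\Big[(2r+1)+(14\nu+8)+(r+14)\sum_{j\ge0}(j+1)^{-2}\Big]e^{-\ell}\le100\,r\log n\;e^{-\ell}=\delta. \qquad ∎
$$

We next specialize to the source model of [1].

**Corollary 1.** *Assume (A1) and the noise model of (A2). Let the $w_t$ be independent $\mathcal N(0,\sigma_w^2I_r)$ vectors, independent of the noise. If $\lambda\le(1-\eta)^2\sigma_w^2\sigma_{\min}(A)^2/\sigma_n^2$, then Theorem 1 holds with probability at least $1-2\delta$.*

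*In particular, fix $r,\lambda,\delta,\eta$, and let $s\le\sqrt{n/\log n}$ and $1/n\le\epsilon\le1$. With that probability, $d_t\le\epsilon$ for all $t\ge T$, where*

$$
T=O\Big(s^2\log\frac n{s^2}+\log n\log\log n+\frac{s\log n}{\epsilon^2}\Big). \tag{8}
$$

*For fixed $\epsilon$, this is $O(n\log\log n/\log n)$.*

*Proof.* Apply the Gaussian singular value bound (G1) of Appendix A to the source matrix of each block. Use $u=\ell$ during the start-up and $u=u_j$ afterwards. Since $B_0,B\ge Dp$ and (7) holds, (A2) is satisfied with $(1-\eta)\sigma_w$ in place of $\sigma_w$, except with probability $(\nu+5)e^{-\ell}\le\delta$.

For (8), note that $s^2\le n/\log n$ implies $\log(n\log n/s^2)\le2\log(n/s^2)$, and that the right side of (6) decreases in $t$. The last claim follows because $x\log(n/x)$ increases for $x\le n/e$. ∎

**Remark 1.** Bound (8) replaces the $n/\epsilon^2$ in (1) and dispenses with the warm start. When $rs$ is close to $n$, or the SNR is extremely high, the logarithmic factors in (5) can make our bound larger than (1). We do not claim that (5) is optimal among one-pass algorithms.

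**Remark 2.** Our proof does not use Theorem 1 of [1], which needs an additional condition on the number of iterations. Its sample condition permits a single iteration when the window is long. Take $r=1$ and a starting vector supported on the true support, at a small angle $\theta_0>0$. As the window grows, one OPIT iteration gives

$$
\tan\theta_1\to\frac{\sigma_n^2}{\sigma_w^2+\sigma_n^2}\tan\theta_0,
$$

which is not below an arbitrarily small $\epsilon$.

## VI. COMPARISON WITH BATCH ESTIMATORS

For one component, the order of the leading term of (6) agrees with the known minimax lower bounds [17]–[19]. To calibrate its constant, we use the following batch benchmark. Its proof adapts the familiar lower-bound argument for sparse normal means [20].

In this section the sources are Gaussian, $\lambda_0=\sigma_w^2\sigma_{\min}(A)^2/\sigma_n^2$, and

$$
\bar T=\frac{2(1+\lambda_0)\,s\log(n/s)}{\lambda_0^2\,\epsilon^2}.
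$$

**Proposition 1.** *Let $n,s,\bar T\to\infty$, with $s^2\le n$, $r\le\log n$ and $\epsilon\le1/2$. Fix $a\in(0,1)$. For every estimator $\hat U$ based on at most $(1-a)\bar T$ samples, there is a basis $A$ with SNR $\lambda_0$ for which*

$$
\mathbb P\big(\sin\theta(A,\hat U)\le\epsilon\big)\to0 .
$$

*Its columns can be taken orthogonal, of equal norm, and with exactly $s$ nonzero entries.*

*Proof.* See Appendix E. ∎

**Corollary 2.** *Under the conditions of Proposition 1, fix $\delta$ and suppose that*

$$
T_*=o(\bar T),\qquad r\big(s+\log\log(n\bar T)\big)=o(s\log n),
$$

*with $T_*$ evaluated at $\lambda_0$. Run SOPIT with a sufficiently small fixed $\eta$ and $\lambda=(1-\eta)^2\lambda_0$. For large $n$ and every $A$ satisfying (A1) with SNR at least $\lambda_0$, it has $d_t\le\epsilon$ for all $t\ge(1+a)\bar T$, with probability at least $1-2\delta$.*

*Proof.* Apply Corollary 1. For large $n$ we have $t_0\le\bar T$. At $t=(1+a)\bar T$, the right side of (6) equals $\epsilon(1+O(\eta)+o(1))/\sqrt{1+a}$, and it decreases in $t$. ∎

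In this regime, one pass and linear memory cost nothing even in the leading constant. The conditions hold, for example, when $r$ and $\lambda_0$ are fixed, $\log n\le s\le\sqrt n$, and $1/n\le\epsilon=o(s^{-1/2})$.

## VII. CONCLUSIONS

For a fixed column-sparse subspace in white Gaussian noise, SOPIT reaches the sample size of covariance thresholding in one pass, with $O(nr)$ memory and no warm start. Its error bound is uniform in time and independent of the conditioning of the basis. It requires only persistent excitation from the sources. The constants in the schedule have not been optimized, and we report no experiments. It remains open whether the start-up time (5) is optimal in linear memory.

## APPENDIX A: PROOF OF LEMMA 2

We use three standard facts throughout the appendices.

**(G1)** [21] For a standard Gaussian $a\times a'$ matrix $G$ with $a\ge a'$, each of the bounds

$$
\Vert G\Vert\le\sqrt a+\sqrt{a'}+\sqrt{2u},\qquad \sigma_{\min}(G)\ge\sqrt a-\sqrt{a'}-\sqrt{2u}
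$$

fails with probability at most $e^{-u}$. A standard Gaussian vector $g\in\mathbb R^a$ satisfies $\mathbb P(\Vert g\Vert>\sqrt a+x)\le e^{-x^2/2}$ for $x\ge0$.

**(G2)** [22] Each of the events $\chi_b^2\ge b+2\sqrt{bu}+2u$ and $\chi_b^2\le b-2\sqrt{bu}$ has probability at most $e^{-u}$.

**(P)** If $F$ has rank $r$ and $U$ has $r$ orthonormal columns, then $\sin\theta(F,U)$ is at most $\Vert(I-UU^\top)F\Vert$ divided by the $r$-th singular value of $F$. To see this, write the projector onto the span of $F$ as $FF^\#$, where $F^\#$ is the pseudo-inverse.

*Noise level.* At least $3n/4$ rows of $A$ vanish. By (G2), each such row has $\big|\Vert X_i\Vert^2/b-1\big|\le4\sqrt{u/b}$, except with probability $2e^{-u}$. By Markov's inequality, fewer than $n/4$ of these rows are exceptional, except with probability $8e^{-u}$. More than half of all rows then satisfy the bound, so

$$
|\hat\sigma^2-1|\le4\sqrt{u/b}\le3\rho/\sqrt b .
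$$

*Projected data.* Write the restricted block as $X=A'W+N$, and let $Z=U^\top X$, so that $\Psi=ZZ^\top$ and $S=XZ^\top$. Write $W=\sqrt b\,\Gamma^{1/2}O$, where $\Gamma=WW^\top/b\succeq I_r$ and $O$ has orthonormal rows. Complete the rows of $O$ to an orthonormal basis of $\mathbb R^b$. In that basis,

$$
U^\top N=[G_1,G_2],\qquad Z=[H,G_2],\qquad H=\sqrt b\,U^\top A'\Gamma^{1/2}+G_1,
$$

with $G_1$ and $G_2$ standard Gaussian. By (G1), except with probability $3e^{-u}$, we have $\Vert G_1\Vert\le\rho$ and all singular values of $G_2$ lie within $\rho$ of $\sqrt b$. Hence

$$
\begin{gathered}
\Psi=HH^\top+G_2G_2^\top,\qquad \sigma_{\min}(H)\ge k\sqrt b-\rho,\\
\sigma_{\min}(G_2)\ge\sqrt b-\rho,\qquad \Vert G_2G_2^\top-bI\Vert\le3\rho\sqrt b .
\end{gathered} \tag{9}
$$

*Decomposition.* The matrix $Q=Z^\top\Psi^{-1/2}$ has orthonormal columns and is independent of $(I-UU^\top)N$. Let $G'$ be an independent standard Gaussian $p'\times p'$ matrix, and define

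$$
\begin{gathered}
M=WQ,\qquad G=(I-UU^\top)NQ+UG',\\
R=(G_1H^\top+G_2G_2^\top-b\hat\sigma^2I)\Psi^{-1/2}-G' .
\end{gathered}
$$

Then (4) holds, and $G$ is standard Gaussian.

We have $\Vert H^\top\Psi^{-1/2}\Vert\le1$ and $\Vert\Psi^{-1/2}\Vert\le2/\sqrt b$. Also $\Vert G'\Vert\le\rho$, except with probability $e^{-u}$. Therefore

$$
\Vert R\Vert\le\rho+6\rho\sqrt b\cdot\frac2{\sqrt b}+\rho=14\rho .
$$

Finally, $M=\sqrt b\,\Gamma^{1/2}H^\top\Psi^{-1/2}$, and

$$
H^\top\Psi^{-1}H\succeq H^\top\big(HH^\top+(\sqrt b+\rho)^2I\big)^{-1}H .
$$

The eigenvalues of the right side are $\phi\big(h/(\sqrt b+\rho)\big)^2$, where $h$ runs over the singular values of $H$. This gives the bound on $\sigma_{\min}(M)$. ∎

## APPENDIX B: PROOF OF LEMMA 3

Put $b=B_0$ and $\Delta=2\sqrt{bL}+2L$, and write $X=AW+N$.

By (G2), the rows with $A_i=0$ have energy above $b+\Delta$ independently, each with probability at most $e^{-L}=m/(8n)$. Their number $N_0$ satisfies $\mathbb Ee^{N_0}\le e^{(e-1)m/8}$. Thus $N_0\le m/4+\ell$, except with probability $e^{-\ell}$. Since $rs+m/4+\ell\le m$, every discarded row then has energy at most $b+\Delta$.

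For a row with $A_i\ne0$, define

$$
a_i=\Vert A_iW\Vert\ge\sqrt b\,\Vert A_i\Vert,\qquad \xi_i=\frac{\langle N_i,A_iW\rangle}{a_i},\qquad \zeta_i=\frac{(b-\Vert N_i\Vert^2)_+}{2\sqrt b}.
$$

If this row is discarded, then $a_i^2+2a_i\xi_i-2\sqrt b\,\zeta_i\le\Delta$. Using $2|a_i\xi_i|\le a_i^2/2+2\xi_i^2$, we obtain

$$
\Vert A_i\Vert^2\le\frac{2\Delta}{b}+\frac{4\xi_i^2}{b}+\frac{4\zeta_i}{\sqrt b}. \tag{10}
$$

The variable $\xi_i$ is standard normal, so $\mathbb Ee^{\xi_i^2/4}=\sqrt2$. By (G2), $\mathbb P(\zeta_i^2>u)\le e^{-u}$, so $\mathbb Ee^{\zeta_i^2/2}\le2$. Different rows are independent. Except with probability $2re^{-\ell}$, every $j$ therefore satisfies

$$
\sum_{i\in\mathcal S_j}\xi_i^2\le4(s+\ell),\qquad \sum_{i\in\mathcal S_j}\zeta_i^2\le2(s+\ell).
$$

Sum (10) over the discarded rows of $\mathcal S_j$ and apply Lemma 1. This yields

$$
\Vert A_{\mathcal J^c}\Vert^2\le4s\sqrt{\frac Lb}+\frac{4sL+16(s+\ell)}b+4\sqrt{\frac{2s(s+\ell)}b}.
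$$

The definition of $B_0$ gives $b\ge D(s^2L+s\ell)/\lambda^2$. By the arithmetic–geometric mean inequality, it also gives $b\ge cD(sL+\ell)/\lambda$. The right side is thus at most $C\lambda/\sqrt D\le\eta\lambda$. Subtracting $A_{\mathcal J^c}^\top A_{\mathcal J^c}$ from $A^\top A$ proves the lemma. ∎

## APPENDIX C: PROOF OF LEMMA 4

Put $A'=A_{\mathcal J}$, $\lambda'=(1-\eta)\lambda$, $V=\operatorname{orth}(A')$ and $\rho=2\sqrt p+\sqrt{2\ell}\le3\sqrt p$. Note that $B\ge4\rho^2$. Write $k=\sigma_{\min}(U^\top A')$ for the current iterate, and condition on the past at each block.

For a small absolute constant $c_0$, define

$$
k_-=c_0\min\Big\{1,\sqrt{\lambda(1+\lambda)p/m}\Big\},\qquad k_+=\min\big\{(1-\eta)\sqrt{\lambda'},\,1/\eta\big\}.
$$

Then $k_-\le k_+$. Checking the two cases in the definition of $k_-$, with $m\ge p$, gives

$$
\min(1,\lambda)\,Bk_-^2\ge c_0^2Dp . \tag{11}
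$$

*First block.* Let $Y_0=X\Omega$, where $\Omega$ has rows $\omega_t^\top$. Applying (9) with $V$ in place of $U$ gives

$$
\sigma_{\min}(V^\top X)\ge\max(\sqrt{\lambda'},1)\sqrt B-\rho\ge\tfrac12\max(\sqrt{\lambda'},1)\sqrt B .
$$

The choice of $p$ ensures $\sqrt r+\sqrt{2\ell}\le\sqrt p/2$. Apply (G1) conditionally on $X$ for the first bound below, and to $\Omega$ and then conditionally on $\Omega$ for the second:

$$
\sigma_{\min}(V^\top Y_0)\ge\tfrac14\max(\sqrt{\lambda'},1)\sqrt{Bp},\qquad \Vert(I-VV^\top)Y_0\Vert\le\Vert N\Omega\Vert\le5\sqrt{mB}.
$$

These steps use five events, each failing with probability at most $e^{-\ell}$.

It follows that $Y_0(V^\top Y_0)^\#=V+E$, where $V^\top E=0$ and

$$
\Vert E\Vert\le\frac{20\sqrt{m/p}}{\max(\sqrt{\lambda'},1)} .
$$

Hence $k\ge\sqrt{\lambda'/(1+\Vert E\Vert^2)}\ge k_-$, provided $c_0$ is small enough.

*Power steps.* Suppose that $k\ge k_-$. By (11), $k\sqrt B\ge2\rho$. Lemma 2 and (G1) show that, except with probability $14e^{-\ell}$, the next iterate spans the columns of a matrix $Y=A'M+N'$ with

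$$
\mu:=\sigma_{\min}(M)\ge\tfrac15\sqrt B\min(k,1),\qquad \Vert N'\Vert\le45\sqrt m,\qquad \Vert V^\top N'\Vert\le45\sqrt p .
$$

For a unit vector $a$, put $f=\Vert A'a\Vert\ge\sqrt{\lambda'}$. The vector $YM^\#a=A'a+N'M^\#a$ lies in the new span. The projection of $A'a$ on that span therefore has norm at least

$$
f\,\frac{f-45\sqrt p/\mu}{f+45\sqrt m/\mu}.
$$

Set $y=\sqrt{\lambda'}\mu/45$. By (11) and the definition of $B$,

$$
y\ge c\sqrt{Dp},\qquad y\ge c\sqrt{Dm/\lambda}\,\min(k,1).
$$

The first inequality gives $y-\sqrt p\ge(1-\eta/2)y$. The bound on the projection is then positive and increasing for $f\ge\sqrt{\lambda'}$, so the new value of $k$ satisfies

$$
k'\ge(1-\eta/2)\sqrt{\lambda'}\,\frac{y}{y+\sqrt m}.
$$

If $y\ge2\sqrt m/\eta$, then $k'\ge(1-\eta)\sqrt{\lambda'}\ge k_+$. Otherwise $y+\sqrt m\le3\sqrt m/\eta$, and

$$
k'\ge c\eta\sqrt D\min(k,1)\ge(2/\eta)\min(k,1).
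$$

In both cases $k'\ge\min(2k/\eta,k_+)\ge k_-$.

Now $k_-\ge c_0\min(1,\sqrt\lambda)/\sqrt m$ and $k_+\le\min(1,\sqrt\lambda)/\eta$. Since $2^\nu\ge n\ge\sqrt m/c_0$ for large $n$, we have $k\ge k_+$ after $\nu$ steps.

*Last block.* Let $K=U^\top A'$. Since $k\ge c\min(1,\sqrt\lambda)$, we have $\min(k^2,k^4)B\ge cDp$. Except with probability $3e^{-\ell}$, (9) gives

$$
\Psi-BI=HH^\top+E',\qquad \Vert E'\Vert\le3\rho\sqrt B,\qquad \sigma_{\min}(H)\ge k\sqrt B/2 .
$$

By Weyl's inequality, the eigenvalues of $\Psi-BI$ after the first $r$ have modulus at most $\Vert E'\Vert$. Hence $\Vert(I-PP^\top)HH^\top\Vert\le2\Vert E'\Vert$. Applying (P) twice,

$$
\sin\theta(K,P)\le\sin\theta(K,H)+\sin\theta(H,P)\le\frac{\rho}{k\sqrt B}+\frac{24\rho}{k^2\sqrt B}\le\frac C{\sqrt D}\le\eta .
$$

The final pilot thus has $\sigma_{\min}(P^\top K)\ge(1-\eta)k_+$. The lemma follows from $\phi(\alpha x)\ge\alpha\phi(x)$ for $0\le\alpha\le1$, together with $\phi(1/\eta)\ge1-\eta$. ∎

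## APPENDIX D: PROOF OF LEMMA 5

Apply Lemma 2 to all $n$ rows, with $p'=r$. Then $Y=AM+N'$, where $N'=G+UR$, and

$$
\mu:=\sigma_{\min}(M)\ge(1-\eta)\sqrt b\,\phi(k).
$$

Moreover $|\hat\sigma^2-1|\le\eta/2$, so the threshold $\hat\tau=(1+\eta)\hat\sigma\tau$ lies in $[\tau,(1+2\eta)\tau]$.

Let $\Theta$ be the diagonal matrix with entries $\Theta_{ii}=\min(1,\hat\tau/\Vert Y_i\Vert)$. Then

$$
\hat YM^{-1}=A-\Theta A+(I-\Theta)N'M^{-1}.
$$

By (P),

$$
\sin\theta\big(A,\operatorname{orth}(\hat Y)\big)\le\frac{\mu\Vert\Theta A\Vert+\Vert(I-\Theta)N'\Vert}{\mu\sqrt\lambda}. \tag{12}
$$

*Bias.* Every row satisfies

$$
\mu\,\Theta_{ii}\Vert A_i\Vert\le\Theta_{ii}\Vert A_iM\Vert\le\hat\tau+\Vert N'_i\Vert .
$$

By (G1), except with probability $re^{-u}$, we have $\Vert G_{\mathcal S_j}\Vert_F\le\sqrt{rs}+\sqrt{2u}$ for all $j$. Also $\Vert(UR)_{\mathcal S_j}\Vert_F\le14\rho\sqrt{\min(r,s)}$. Lemma 1 gives

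$$
\mu\Vert\Theta A\Vert\le\hat\tau\sqrt s+C\sqrt{r(s+u)}. \tag{13}
$$

*Noise.* Let $\mathcal R$ consist of the rows with $A_i\ne0$ or $\Vert U_i\Vert>\sqrt r/(14\rho)$. This set is fixed. Since $\Vert U\Vert_F^2=r$, it has at most $rs+196\rho^2$ elements. By (G1), except with probability $e^{-u}$,

$$
\Vert((I-\Theta)N')_{\mathcal R}\Vert\le\Vert G_{\mathcal R}\Vert+\Vert R\Vert\le C\sqrt{rs+u}. \tag{14}
$$

For $i\notin\mathcal R$ we have $Y_i=N'_i$ and $\Vert N'_i\Vert\le\Vert G_i\Vert+\sqrt r$. Row $i$ of $(I-\Theta)N'$ therefore has norm at most

$$
g_i=\big(\Vert G_i\Vert-\sqrt r-\sqrt{2\log(n/s)}\big)_+ .
$$

The $g_i$ are independent, and (G1) gives $\mathbb P(g_i>x)\le(s/n)e^{-x^2/2}$ for $x\ge0$. Thus

$$
\mathbb Ee^{g_i^2/4}\le1+\frac sn\int_0^\infty\frac x2e^{-x^2/4}\,dx=1+\frac sn .
$$

It follows that $\sum_ig_i^2\le4(s+u)$, except with probability $e^{-u}$. Substituting this bound, (13) and (14) into (12) proves the lemma. ∎

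## APPENDIX E: PROOF OF PROPOSITION 1

Take $\sigma_n=\sigma_w=1$ and write $\lambda=\lambda_0$. Fix $\gamma\in(0,1/4]$ with $(1-\gamma)^5\ge1-a$. An estimator may ignore samples, so we can assume that it has $T=\lfloor(1-\gamma)^5\bar T\rfloor$ of them.

*Prior.* Fix columns $2,\dots,r$ of $A$, with norm $\sqrt\lambda$ and disjoint supports of size $s$ that avoid coordinate 1. Among the remaining coordinates other than 1, choose $q=s-1$ disjoint groups of size $K=\lfloor n/(2s)\rfloor$. Draw $i_b$ uniformly from group $b$, independently over $b$. Let the first column be $\sqrt\lambda\,v$, where

$$
v=\sqrt{1-qh^2}\,e_1+h\sum_{b=1}^qe_{i_b},\qquad qh^2=\frac{\epsilon^2}{(1-\gamma)^3}<1 .
$$

*One group.* Condition on the indices of all groups except $b$. Let $P_i$ be the law of the data when $i_b=i$, and let $P_0$ be the law when this entry of $v$ is deleted.

The coordinates other than $i$ have the same law under $P_i$ and $P_0$. Given them, coordinate $i$ of a sample is $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\mu,1+\beta)$ under $P_i$. Here $\mu\sim\mathcal N(0,\alpha)$, and

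$$
\alpha=\frac{\lambda^2h^2(1-h^2)}{1+\lambda(1-h^2)}\le\frac{\lambda^2h^2}{1+\lambda},\qquad \beta=\frac{\lambda h^2}{1+\lambda(1-h^2)} .
$$

Since $h\to0$, we have $\beta=o(1)$ and $\beta^2=o(\alpha)$. Under $P_i$, the log-likelihood ratio of one sample is

$$
\tfrac12\mu^2+\sqrt{1+\beta}\,\mu g+\tfrac12\beta g^2-\tfrac12\log(1+\beta),
$$

with $g$ standard normal and independent of $\mu$. Its mean is $(1+o(1))\alpha/2$, and its variance is $O(\alpha+\alpha^2)$.

We have $T\alpha/2\le((1-\gamma)^2+o(1))\log K$ and $T\to\infty$. Chebyshev's inequality then gives $P_i(dP_i/dP_0>K^{1-\gamma})=o(1)$. Averaging over $i$, any data-dependent list $\mathcal L_b$ of at most $8r/\gamma^3$ indices satisfies

$$
\mathbb P(i_b\in\mathcal L_b)\le o(1)+8r\gamma^{-3}K^{-\gamma}=o(1), \tag{15}
$$

uniformly in $b$.

*Reduction to lists.* Let $\mathcal G$ be the union of the groups, and put $\mathcal L=\{i\in\mathcal G:\Vert\hat U_i\Vert>\gamma h\}$. Suppose that $\sin\theta(A,\hat U)\le\epsilon$. Then $\Vert\hat U_{\mathcal G}\Vert\le h\sqrt q+\epsilon\le2h\sqrt q$, so $|\mathcal L|\le4rq/\gamma^2$. Moreover,

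$$
\epsilon^2\ge\Vert v-\hat U\hat U^\top v\Vert^2\ge(1-\gamma)^2h^2\,\#\{b:i_b\notin\mathcal L\}.
$$

Hence $i_b\in\mathcal L$ for at least $\gamma q$ groups. At most $\gamma q/2$ groups contain more than $8r/\gamma^3$ elements of $\mathcal L$.

Let $\mathcal L_b$ be the part of $\mathcal L$ in group $b$ if it has at most $8r/\gamma^3$ elements, and the empty set otherwise. Success forces $i_b\in\mathcal L_b$ for at least $\gamma q/2$ groups. By (15) and Markov's inequality, this has probability $o(1)$ under the prior, and hence for some fixed $A$. ∎
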